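# Optimality of Cross Validation for the variance hyper-parameter of misspecified separable Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc (2013) compared the Maximum Likelihood (ML) and Cross Validation (CV) estimators of the variance of a Kriging model through the relative error of their predictive variances. We prove asymptotic lower bounds on this criterion that hold for all estimators, and we show that CV attains them. The observation points are independent and uniform in a cube of dimension $d\ge 2$. The covariance functions are separable with finite regularity, as in the power-exponential family with exponent $p<2$. For a fixed model error, with true and assumed regularities satisfying $p_1<p_2+1$, we obtain the smallest achievable limit of the criterion in closed form. It is positive whenever $p_1\ne p_2$. For spectral model errors of relative order $n^{-1/2}$, the minimax value of the squared criterion is $2(1+p)/n$, against the Cramér–Rao bound $2/n$ of the well-specified model. No estimator improves on CV at one of these model errors without being worse at another. An estimator that keeps the efficiency of ML in the well-specified model is no more robust to them than ML.

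## 1. Introduction

The predictive variances of a Kriging model are proportional to a hyper-parameter $\sigma^2$, which is usually estimated by ML or by Leave-One-Out CV. Bachoc (2013) introduced a criterion for the quality of these predictive variances when the correlation function is wrong. If it is right, ML reaches the Cramér–Rao bound and CV in general does not. If it is wrong, his experiments on random designs favor CV. This leaves open whether a third estimator could improve on both. In particular, he proposed to look for a data-driven choice between them.

Much is now known about the two estimators. In the well-specified case, Stein (1990) found an efficiency loss for CV in a model with noisy observations. For the exponential covariance on an interval, Bachoc et al. (2017) showed that the asymptotic variance of CV lies between one and two times that of ML. They listed separable covariances in higher dimension as an open case. Castruccio (2026) develops a fixed-domain efficiency theory for ML, from which separable models are excluded. In the misspecified case, Bachoc (2018) proved under increasing-domain asymptotics that CV selects the correlation parameters minimizing the prediction error. On a fixed domain, Karvonen and Bachoc (2025) and Naslidnyk et al. (2023) obtain rates for the estimators of $\sigma^2$ when the regularity is wrong. Alternatives to plain CV are proposed by Pronzato and Rendas (2025) and Rivera (2026). These works on misspecification study given procedures, and do not bound what an arbitrary estimator can achieve.

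We obtain such bounds, with exact constants, for separable covariances and Simple Random Sampling in dimension $d\ge2$. This includes the power-exponential experiments of Bachoc (2013) on that design. We proceed in two steps. For a fixed model error, we show that CV is asymptotically as good as the best estimator, even one that knows the true covariance. We then let the model error vanish at the rate $n^{-1/2}$, where bias and variance are comparable. There we show that the efficiency lost by CV is exactly what robustness costs.

The proofs use limits of Marchenko–Pastur type for the Kriging matrices. Formulas of this type were derived heuristically by Sollich (2002) and Canatar et al. (2021). Misiakiewicz and Saeed (2024) proved them, together with the consistency of generalized CV, under concentration assumptions on the eigenfunctions of the kernel. We do not make these assumptions, and we prove directly the limits that we need.

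Section 2 gives the framework. Sections 3 and 4 treat the fixed and the vanishing model errors. The proofs are in the appendices.

## 2. Framework for the variance estimation

Throughout, $d\ge2$ is fixed and $e_\omega(x)=e^{2\pi i\omega\cdot x}$.

**Definition 2.1.** A stationary covariance function $R$ is *separable with regularity* $p>0$ if
$$R(x)=\int_{\mathbb R^d}e_\omega(x)s(\omega)\,d\omega,\qquad s(\omega)=\prod_{k=1}^d s^{(k)}(\omega_k),$$
where each $s^{(k)}$ is even, continuous and positive, and $|u|^{1+p}s^{(k)}(u)$ has a limit in $(0,\infty)$ as $|u|\to\infty$.

This holds for the power-exponential function $\exp(-\sum_k|x_k/\ell_k|^p)$ with $0<p<2$, whose factors $s^{(k)}$ are stable densities. It also holds, with $p=2\nu$, for products of one-dimensional Matérn functions with parameter $\nu$.

A centered Gaussian process $Y$ with covariance $R_1$ is observed at independent uniform points $X_1,\dots,X_n$ of $[0,1]^d$, independent of $Y$. The vector of observations is $y$. The model is $\{\sigma^2R_2:\sigma^2>0\}$, with $R_2$ fixed. Let $\hat y_x$ and $c_x^2$ be the Kriging mean and variance at $x$ computed with $R_2$. With $\Gamma_2=(R_2(X_i-X_j))_{i,j}$, the two estimators are
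$$\hat\sigma^2_{ML}=\frac1n y^t\Gamma_2^{-1}y,\qquad 
\hat\sigma^2_{CV}=\frac1n y^t\Gamma_2^{-1}[\operatorname{diag}(\Gamma_2^{-1})]^{-1}\Gamma_2^{-1}y .$$

We write $\mathbb E_a$, $\operatorname{var}_a$ and $\operatorname{cov}_a$ for moments under $R_a$, given the points. The symbols $\mathbf E$ and $\mathbf P$ refer to the points. The predictive variance $\hat\sigma^2c_x^2$ aims at the target
$$\mathcal T_x=\mathbb E_1[(\hat y_x-Y(x))^2\mid y],\qquad\text{whose mean is } M_x=\mathbb E_1\mathcal T_x .$$

**Definition 2.2** (Bachoc, 2013). The Integrated Risk on Target Ratio and the Integrated Bias on Target Ratio of $\hat\sigma^2$ are given by
$$IRTR^2=\int\frac{\mathbb E_1[(\mathcal T_x-\hat\sigma^2c_x^2)^2]}{M_x^2}\,d\mu(x),\qquad 
IBTR^2=\int\frac{(M_x-c_x^2\,\mathbb E_1\hat\sigma^2)^2}{M_x^2}\,d\mu(x).$$

As in the computations of Bachoc (2013), $\mu$ is the empirical measure of a test sample. We take $n_t$ independent uniform test points, with $n_t\to\infty$ and $n_t=O(n)$. An *estimator* is any measurable function of $y$ and of the observation and test points. Both criteria are random through the points only.

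## 3. Lower bound for a fixed model error

In this section, $R_1$ and $R_2$ are separable with regularities $p_1$ and $p_2$, and $p_1<p_2+1$. Their correlation lengths are arbitrary. Let $S(u)=\pi u/\sin(\pi u)$ and
$$\eta=\frac{S\!\left(\frac1{1+p_1}\right)^{1+p_1}}{S\!\left(\frac1{1+p_2}\right)^{p_1}S\!\left(\frac{1+p_2-p_1}{1+p_2}\right)},\qquad b=\frac{p_2-p_1}{1+p_2-p_1}.$$
The function $\log S$ is strictly convex on $(0,1)$. The two arguments in the denominator, with weights $p_1$ and $1$, average to the argument in the numerator. Hence $\eta\le1$, with equality only if $p_1=p_2$.

**Proposition 3.1.** *Under the assumptions of this section, with the infimum taken over all estimators,*
$$\inf_{\hat\sigma^2}IRTR^2\ \ge\ 2(1-\eta)^2-o_{\mathbf P}(1).$$

**Proposition 3.2.** *Under the same assumptions, the following limits hold in probability.*

- *For CV, $IRTR^2\to2(1-\eta)^2$ and $IBTR\to0$.*
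- *For ML, $IRTR^2\to2(1-\eta)^2+b^2$ and $IBTR\to|b|$.*

The infimum includes estimators designed with the knowledge of $R_1$, so this knowledge brings no asymptotic gain over CV. The bound is positive because the target fluctuates with $y$, almost independently at two different prediction points. A single number $\hat\sigma^2$ cannot follow these fluctuations.

For the exponents $p_1=1.5$ and $p_2=1.7$ used by Bachoc (2013), the limit of the IRTR is about $0.011$ for CV and $0.167$ for ML. His experiments at the center of the domain suggested that the bias of CV levels off while the variance part of the risk vanishes. For the integrated criterion the reverse holds, although the limit of the variance part is small.

## 4. Lower bound for a vanishing model error

When $R_1=R_2$, all the limits above are zero, and a finer scale is needed. Let $R_2$ be separable with regularity $p$ and spectral density $s_2$.

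We first define a rescaled frequency. Let $[\omega]=\prod_k\max(1,|\omega_k|)$. For $u\geq 1$,
$$\operatorname{vol}\{[\omega]\le u\}=2^du\sum_{j=0}^{d-1}\binom{d-1}{j}\frac{(\log u)^j}{j!}.\tag{1}$$
For large $n$, define $N$ by $\operatorname{vol}\{[\omega]\le N\}=n$, and set $t(\omega)=[\omega]/N$.

Let $\mathcal G$ be the space of bounded continuous functions on $(0,\infty)$. The *model error* $g\in\mathcal G$ means that $R_1$ has the spectral density
$$s_2(\omega)\left(1+n^{-1/2}g(t(\omega))\right).$$
A constant $g$ gives a well-specified model, with $\sigma^2=1+g/\sqrt n$.

**Definition 4.1.** The *local risk* $r(g)\in[0,\infty]$ of a sequence of estimators is the infimum of the numbers $r$ such that $\mathbf P(n\,IRTR^2\le r)\to1$ under the model error $g$.

Let $\alpha=1+p$, $\kappa=S(1/\alpha)^\alpha$ and $\xi(t)=1/(1+\kappa t^\alpha)$. Both $\xi$ and $\alpha\xi(1-\xi)$ are probability densities on $(0,\infty)$. We set
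$$\lambda(g)=\int_0^\infty g\,\xi\,dt,\qquad \tau(g)=\alpha\int_0^\infty g\,\xi(1-\xi)\,dt .$$

**Proposition 4.2.** *For every $g\in\mathcal G$,*
$$r_{CV}(g)=2(1+p),\qquad r_{ML}(g)=2+(\tau(g)-\lambda(g))^2 .$$
*Both are limits in probability of $n\,IRTR^2$. When $R_1=R_2$, the ratio $\operatorname{var}_1(\hat\sigma^2_{CV})/\operatorname{var}_1(\hat\sigma^2_{ML})$ tends to $1+p$ in probability.*

The ratio is $2$ for the separable exponential covariance and $6$ for the product Matérn $5/2$ covariance, in every dimension $d\ge2$. On the other hand, $r_{ML}$ is unbounded on $\mathcal G$, because $\tau\ne\lambda$. The next result shows that no estimator avoids both defects.

**Proposition 4.3.** *Let $r$ be the local risk of an arbitrary sequence of estimators.*

1. *If $r(g)\le2(1+p)$ for all $g\in\mathcal G$, then $r(g)=2(1+p)$ for all $g\in\mathcal G$. In particular, $\sup_g r(g)\ge2(1+p)$ always holds.*
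2. *If $r(g)\le2$ for all constant $g$, then $r(g)\ge r_{ML}(g)$ for all $g\in\mathcal G$.*

By the first part, CV is minimax and admissible for the local risk. The second part applies to every data-driven choice between ML and CV. If such a choice loses nothing when the model is right, then it gains nothing against these model errors.

The hardest model errors are located at high frequencies, where they imitate a small nugget effect. In the limit, the CV estimator is the score statistic for these errors, which explains its optimality.

## 5. Conclusion

For separable covariances of finite regularity and random designs in dimension at least two, CV reaches the lower bounds of Sections 3 and 4. Its variance in the well-specified case exceeds the Cramér–Rao bound by the factor $1+p$, and every estimator pays this factor at its worst model error of order $n^{-1/2}$.

These results are asymptotic. The small parameter in the proofs is $(\log n)^{1-d}$, so the limits may be approached slowly. We have not treated isotropic Matérn or Gaussian covariances, other designs, or estimated correlation hyper-parameters. Finally, the bounds concern predictive variances of the form $\hat\sigma^2c_x^2$. To go below them, one must also let the data change the dependence on $x$.

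## Appendix A. Limits of the Kriging matrices

### A.1. Notation and statement

The constants $c,C>0$ do not depend on $n$, which is taken large. Let $L=n/N\asymp(\log n)^{d-1}$. By (1), for $u>0$,
$$n^{-1}\operatorname{vol}\{t\le u\}\to u,\qquad n^{-1}\operatorname{vol}\{t\le u\}\le Cu(1+\log_+u)^{d-1}.\tag{2}$$
By (1) in dimension $d-1$, the part of $\{t\le u\}$ where $\min_k|\omega_k|$ is below a fixed number has volume $o(n)$. For $|\theta|_\infty\le1$, the ratio $t(\omega+\theta)/t(\omega)$ lies in $[2^{-d},2^d]$ and tends to $1$ as $\min_k|\omega_k|\to\infty$. Hence, if $f=\phi\circ t$ with $\phi\in C_c(0,\infty)$,
$$\frac1n\sum_{\omega\in\mathbb Z^d}f(\omega)\to\int\phi,\qquad \frac1n\sum_{\omega\in\mathbb Z^d}\sup_{|\theta|_\infty\le1}|f(\omega+\theta)-f(\omega)|^2\to0.\tag{3}$$

A *symbol* is a real, even, integrable function $f$ on $\mathbb R^d$, depending on $n$. It has the *profile* $\phi\in C(0,\infty)$ if $n^{-1}\int_{1/T\le t\le T}|f-\phi\circ t|\,d\omega\to0$ for every $T$. We set
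$$k_f=\frac1n\int f(\omega)e_\omega\,d\omega,\qquad G[f]=(k_f(X_i-X_j))_{i,j}.$$
The map $f\mapsto G[f]$ is increasing for the positive semi-definite order. We also use the periodic kernels
$$k_f^\theta=\frac1n\sum_{\omega\in\mathbb Z^d}f(\omega+\theta)e_\omega,\qquad\text{for which}\quad k_f=\int_{[0,1)^d}e_\theta\,k_f^\theta\,d\theta.\tag{4}$$

For a random $n\times n$ matrix, let $\|B\|_r=(n^{-1}\mathbf E\operatorname{tr}|B|^r)^{1/r}$. These norms satisfy Hölder's inequality. If the law of $B$ is invariant under relabeling of the points, then $\mathbf E|B_{11}|^r\le\|B\|_r^r$. By positivity and by Plancherel's identity,
$$\|G[h]\|_1\le\frac1n\int|h|,\qquad \|G[h]\|_2^2\le\Big(\frac1n\int|h|\Big)^2+\frac1n\int h^2.\tag{5}$$

We need Temlyakov's Nikolskii inequality for hyperbolic crosses (see Dũng et al., 2018). If $P$ is a trigonometric polynomial with frequencies in $\{\omega\in\mathbb Z^d:[\omega]\le U\}$ and $2\le r<\infty$, then
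$$\|P\|_{L^r([0,1]^d)}\le C_{r,d}\,U^{1/2-1/r}\|P\|_{L^2([0,1]^d)}.\tag{6}$$
It follows from the embedding $H^{1/2-1/r}(\mathbb T)\subset L^r(\mathbb T)$, applied in each variable. The number $U$ is smaller than the number of frequencies by a factor of order $(\log U)^{d-1}$. This gain is the main reason for assuming $d\ge2$.

For the rest of this appendix, let $\alpha=1+p>1$ and $1<\beta<\alpha+1$. Except in Section A.4, $f$ and $h$ are symbols with profiles $\phi$ and $\psi$, such that
$$ct^{-\alpha}\le f\le Ct^{-\alpha},\qquad |h|\le Ct^{-\beta}.$$
We set
$$\Gamma=G[f],\quad\Omega=\{\lambda_{\min}(\Gamma)\ge(\log n)^{-d\alpha-1}\},\quad Q=\Gamma^{-1}\mathbf 1_\Omega,\quad W=Q^{1/2}G[h]Q^{1/2}.$$
Let $q>0$ solve $\int_0^\infty q\phi/(1+q\phi)=1$, and let $w=(1+q\phi)^{-2}$.

**Proposition A.1.**

*(a) We have $\mathbf P(\Omega)\to1$, also when $\Gamma$ is built on $O(n)$ points instead of $n$. For every $k\ge1$, the quantities $\|Q\|_k$ and $\mathbf E[((\Gamma^{-1})_{11})^{-k}]$ are bounded. For some $r\in(1,2)$, $\|W\|_r$ is bounded.*

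*(b) In $L^1(\mathbf P)$,*
$$Q_{11}\to q,\qquad (Q^2)_{11}\to\frac{q}{\int\phi w},\qquad (QG[h]Q)_{11}\to\frac{q\int\psi w}{\int\phi w},\qquad\frac{\operatorname{tr}W}n\to\int\frac{q\psi}{1+q\phi},$$
*while $Q_{12}\to0$ and $(QG[h]Q)_{12}\to0$.*

The proposition also applies with $n+1$ or $n+2$ points, since this changes $n$ and $N$ by factors tending to one and preserves the profiles.

### A.2. Small eigenvalues

**Lemma A.2.** *We have $\mathbf P(\Omega)\to1$, also with $n'=O(n)$ points.*

*Proof.* Choose an integer $J$ with $2^J\asymp n\log n$. For $0\le j\le J$, let $\mathbf D_j=\operatorname{diag}(2^j,2^{J-j},1,\dots,1)$. Say that $X_l$ *blocks* $j$ for $X_i$ if $l\neq i$ and $|\mathbf D_j(X_i-X_l)|_\infty\le1$. The indices blocked by one point form an interval. Given $X_i$, a point blocks a prescribed interval of $v$ indices with probability at most $8\cdot2^{-J-v}$.

If all indices are blocked for $X_i$, then $\{0,\dots,J\}$ splits into consecutive intervals blocked by distinct points. Let $\zeta=8n'2^{-J}=O(1/J)$. The probability that this happens for some $i$ is at most
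$$n'2^{-J-1}\sum_{k\ge1}\binom J{k-1}\zeta^k\le\zeta^2(1+\zeta)^J\to0.$$

Outside this event, assign to each $i$ an unblocked index $j(i)$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. For a vector $a$, set
$$u_j(x)=\sum_{i:\,j(i)=j}a_i\,\varphi(\mathbf D_j(x-X_i)).$$
The terms of $u_j$ have disjoint supports, and $u=\sum_ju_j$ interpolates $a$. For an integer $\rho\ge d\alpha/2$, we have $[\omega]^\alpha\le2^{J\alpha}(1+|\mathbf D_j^{-1}\omega|^2)^\rho$. Changing variables and using the disjoint supports gives
$$\int|\hat u_j|^2[\omega]^\alpha d\omega\le C2^{Jp}\sum_{j(i)=j}a_i^2 .$$
Since $a^t\Gamma^{-1}a$ is the smallest squared reproducing kernel norm of an interpolant,
$$a^t\Gamma^{-1}a\le n\int\frac{|\hat u|^2}f\le CnN^{-\alpha}(J+1)2^{Jp}|a|^2\le C(\log n)^{d\alpha}|a|^2.\qquad\square$$

**Lemma A.3.** *For every $k\geq 1$, $\|Q\|_k$ is bounded.*

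*Proof.* We use the method of moments, as is usual for random Vandermonde matrices (Ryan and Debbah, 2009). Fix $a$ such that $L^{-ap}=o((\log n)^{-d\alpha-1})$. For $1\le T\le L^a$, let $g=T^{-1}\mathbf 1_{\{t\le T\}}$, and let $A$ be the off-diagonal part of $G[g]$. By (1), $k_g(0)\ge1$. Hence
$$\Gamma\succeq cT^{-p}(I+A).$$
We show that, for each integer $K$, there is an even $l$ with $\|A\|_l^l\le CT^{-K}$. The expected proportion of eigenvalues of $\Gamma$ below $cT^{-p}/2$ is then at most $CT^{-K}$. On $\Omega$ there is none below $cL^{-ap}/2$, so integration over $T$ proves the lemma.

By (4), $A$ is an average of unitary conjugates of the matrices $A^\theta=(k_g^\theta(X_i-X_j)\mathbf 1_{i\ne j})$. It suffices to bound these uniformly in $\theta$. The Fourier coefficients of $k_g^\theta$ lie in $[0,1/(nT)]$ and vanish outside $\{[\omega]\le2^dNT\}$. Their sum is at most $C$, by (1) and $T\le L^a$. By (6), for $r\ge2$,
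$$\int_{[0,1]^d}|k_g^\theta|^r\le C(NT)^{r/2-1}(nT)^{-r/2}=C(nT)^{-1}L^{1-r/2}.$$
Consider a product of $r\ge1$ factors, each equal to $k^\theta_g$ or its conjugate. Its Fourier coefficients are nonnegative, with sum at most $C$ and maximum at most $C(nT)^{-1}\min(1,L^{1-r/2})$.

Expand $\mathbf E\operatorname{tr}(A^\theta)^l$ over closed walks. A walk defines a connected graph on $v$ vertices, each edge carrying such a product. There are finitely many patterns, with at most $n^v$ walks each. Let $r$ be the largest multiplicity of an edge, so that $l\le rv^2$. Choose a spanning tree containing an edge of multiplicity $r$.

Expand each edge in a Fourier series. Integration keeps the terms whose frequencies balance at every vertex, and in these terms the frequencies outside the tree determine those on the tree. Bound the tree edges by their largest coefficient and sum over the other edges. The pattern then contributes at most $CT^{1-v}\min(1,L^{1-r/2})$ to $\|A^\theta\|_l^l$.

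Take $l\ge(2+2aK)K^2$. Then either $v-1\ge K$ or $r\ge2+2aK$. In both cases the contribution is at most $CT^{-K}$. $\square$

### A.3. Low frequencies

Let $d_m=2^m(m+1)^{d-1}$. For every $\gamma>0$, there are orthogonal projections $\Pi_m$ of $L^2([0,1]^d)$, $m\geq 0$, with increasing ranges, such that on the whole cube
$$\Pi_m(x,x)\le Cd_m,\qquad|e_\omega-\Pi_me_\omega|\le C\min\big(1,(2^{-m}[\omega])^\gamma\big).\tag{7}$$
In particular, $\Pi_m$ has rank at most $Cd_m$.

To construct them, fix an integer $\rho>\gamma$. Let $P_j$ project on the piecewise polynomials of degree less than $\rho$ over the dyadic intervals of length $2^{-j}$. Let $\Lambda_j=P_j-P_{j-1}$, with $P_{-1}=0$, and
$$\Pi_m=\sum_{j_1+\dots+j_d\le m}\Lambda_{j_1}\otimes\dots\otimes\Lambda_{j_d}.$$
The first bound in (7) follows from $\Lambda_j(x,x)\le C2^j$. In one dimension, with $\bar u=\max(1,|u|)$, Taylor's formula and integration by parts give $|\Lambda_je_u|\le C\min((\bar u2^{-j})^\rho,2^j/\bar u)$. Hence $\sum_j(2^j/\bar u)^{\delta}|\Lambda_je_u|\le C$ for $\delta\in\{0,\gamma\}$. The second bound follows, since the indicator of $\sum j_k>m$ is at most $2^{\delta(\sum j_k-m)}$.

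**Lemma A.4.** *Let $0<\vartheta<1$ and $0<u\le1$. If a symbol satisfies $0\le f'\le f\mathbf 1_{\{t\le u\}}$, then $G[f']=G'+G''$ with $G',G''\succeq0$, $\operatorname{rank}G'\le Cnu^\vartheta$ and $\operatorname{tr}G''\le Cnu^2$.*

*Proof.* If $Nu<1$, then $f'=0$. Otherwise take $2^m\le Nu^\vartheta<2^{m+1}$. Let $Y'$ be a process with covariance $k_{f'}$. The variables $\Pi_mY'(x)$ span a space of dimension at most $Cnu^\vartheta$. By (2) and (7), for $\gamma$ large,
$$\operatorname{var}(Y'(x)-\Pi_mY'(x))\le\frac Cn\int_{t\le u}t^{-\alpha}(tu^{-\vartheta})^{2\gamma}d\omega\le Cu^{2\gamma(1-\vartheta)-p}\le Cu^2.$$
Thus the eigenvalues of the Gram matrix $G[f']$, apart from the $Cnu^\vartheta$ largest, have sum at most $Cnu^2$. $\square$

**Lemma A.5.** *The Kriging variance $1/(\Gamma^{-1})_{11}$ has bounded moments of all orders.*

*Proof.* We bound it by the error of a multilevel predictor, following an idea of Wasilkowski and Woźniakowski (2007) and Krieg (2019). Let $Y'$ have covariance $k_f$. View it as a function with values in a Hilbert space, whose norm $|\cdot|$ is the standard deviation. Take $2\gamma\ge\alpha$. By (2) and (7), $|Y'(x)|\le CN^{p/2}$ and, for $2^m\le N$,
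$$|Y'(x)-\Pi_mY'(x)|\le C(N2^{-m})^{p/2}.$$

Fix $k\ge2$ and a large integer $K$. Among $X_2,\dots,X_n$, take disjoint batches of sizes $Kd_m$, for $0\le m\le m^*$. This is possible with $cN\le 2^{m^*}\le N$. Set $\varepsilon_{-1}=Y'$ and
$$\varepsilon_m=\varepsilon_{m-1}-\frac1{Kd_m}\sum_{j\in\text{batch }m}\Pi_m(\cdot,X_j)\,\varepsilon_{m-1}(X_j).$$
Then $Y'-\varepsilon_m$ is a linear predictor, and it lies in the range of $\Pi_m$. Given the earlier batches, $\varepsilon_m$ therefore has mean $(I-\Pi_m)Y'$.

Rosenthal's inequality in Hilbert space (Pinelis, 1994) bounds the $L^k$ norm of a centered average of $l$ independent copies of $V$ by $C_k(l^{-1/2}\|V\|_{L^2}+l^{1/k-1}\|V\|_{L^k})$. By (7), $\int|\Pi_m(x,z)|^rdz\le(Cd_m)^{r-1}$ for $r\ge2$. Let $a_m=\sup_x(\mathbf E|\varepsilon_m(x)|^k)^{1/k}$. Applying Rosenthal's inequality conditionally, and then Minkowski's inequality, gives
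$$a_m\le C(N2^{-m})^{p/2}+C_kK^{-1/2}a_{m-1}.$$
Choose $K$ so that $C_kK^{-1/2}\le2^{-p/2-1}$. By induction $a_m\le C(N2^{-m})^{p/2}$, and so $a_{m^*}\le C$. $\square$

### A.4. A truncated model with a nugget effect

In this subsection $f=\phi\circ t$ with $\phi\in C_c(0,\infty)$, and $H[\phi]=(k_f^0(X_i-X_j))_{i,j}$.

**Lemma A.6.** *We have $\|G[f]-H[\phi]\|_2\to0$.*

*Proof.* The diagonal entries of both matrices tend to $\int\phi$. Let $\varrho(x)=\prod_k(1-|x_k|)$ be the density of $X_1-X_2$ on $[-1,1]^d$. We must show that $n\int|k_f-k_f^0|^2\varrho\to0$. By (4),
$$k_f-k_f^0=\int e_\theta(k_f^\theta-k_f^0)\,d\theta+\Big(\int e_\theta\,d\theta-1\Big)k_f^0 .$$
The first term is negligible by Parseval's identity and (3). The function $\varrho\,|\int e_\theta d\theta-1|^2$ is Lipschitz and vanishes at the integer points, so it is at most $C\sum_k|e^{2\pi ix_k}-1|$. By (3) again, $n\int|k_f^0|^2\le C$ and $n\int|e^{2\pi ix_k}-1|^2|k_f^0|^2\to0$. The Cauchy–Schwarz inequality concludes. $\square$

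**Lemma A.7.** *Let $\phi\ge0$, $\epsilon>0$ and $\psi=g\phi$ with $g\in\mathcal G$. Let $\bar Q=(H[\phi]+\epsilon I)^{-1}$. Let $\bar q>0$ solve*
$$\epsilon\bar q+\int\frac{\bar q\phi}{1+\bar q\phi}=1,\tag{8}$$
*and let $\bar w=(1+\bar q\phi)^{-2}$. Then, in $L^1(\mathbf P)$,*
$$\bar Q_{11}\to\bar q,\qquad(\bar QH[\psi]\bar Q)_{11}\to\frac{\bar q\int\psi\bar w}{\epsilon+\int\phi\bar w},\qquad\frac1n\operatorname{tr}\bar QH[\psi]\to\int\frac{\bar q\psi}{1+\bar q\phi}.$$

*Proof.* We use the resolvent method of Silverstein and Bai (1995), with (6) providing the concentration. Let $z(x)=(n^{-1/2}f(\omega)^{1/2}e_\omega(x))_{\omega}$, indexed by the integer points where $f>0$, and let $z_j=z(X_j)$. Then $H[\phi]=(z_i^*z_j)_{i,j}$, $|z_j|\le C$ and $\mathbf Ez_jz_j^*=n^{-1}\operatorname{diag}f$. Set
$$F=\Big(I+\epsilon^{-1}\sum_jz_jz_j^*\Big)^{-1}.$$
Define $F_i$ and $F_{ij}$ in the same way, omitting the indicated points. The block inversion and Sherman–Morrison formulas give
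$$\frac1{\bar Q_{11}}=\epsilon+V,\quad V=z_1^*F_1z_1,\quad F=F_1-\bar Q_{11}F_1z_1z_1^*F_1,\quad I=F+\sum_j\bar Q_{jj}F_jz_jz_j^*.\tag{9}$$

By translation invariance modulo $1$, the law of $V$ given $X_1$ does not depend on $X_1$. Omitting $X_j$ changes $V$ by at most $\epsilon^{-1}|z_1^*F_{1j}z_j|^2$. The trigonometric polynomial $x\mapsto z_1^*F_{1j}z(x)$ has frequencies in $\{[\omega]\le CN\}$ and squared $L^2$ norm at most $C/n$. The Efron–Stein inequality and (6) with $r=4$ give
$$\operatorname{var}V\le Cn\cdot N/n^2=C/L\to0.$$
Hence $\bar Q_{11}$ concentrates around its mean $q_n$, which stays in a compact subset of $(0,\infty)$.

We have $|(z_1)_\omega|^2\le C/n$ and $\mathbf E|(F_1z_1)_\omega|^2\le C/n$. Taking expected diagonal entries in the last two identities of (9) thus gives, uniformly in $\omega$,
$$\mathbf EF_{\omega\omega}=\mathbf E(F_1)_{\omega\omega}+o(1)=\frac1{1+q_nf(\omega)}+o(1).$$
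It follows that $1/q_n=\epsilon+n^{-1}\sum_\omega f/(1+q_nf)+o(1)$. By (3), every limit point of $q_n$ solves (8), whose solution is unique. This proves the first limit.

Next, $\operatorname{tr}\bar QH[\psi]=\sum_\omega g(t(\omega))(1-F_{\omega\omega})$, which gives the third limit for the mean. Omitting a point changes this sum by at most $\|g\|_\infty$, so its variance is $O(n)$.

Finally, the operator norm of $\bar Q^{1/2}H[\psi]\bar Q^{1/2}$ is at most $\|g\|_\infty$. Replacing $\phi$ by $\phi+s\psi$ therefore turns $\bar Q_{11}$ into $\bar Q_{11}-s(\bar QH[\psi]\bar Q)_{11}+O(s^2)$, uniformly in $n$. The second limit follows from the first by differentiating (8) in $s$. $\square$

### A.5. Proof of Proposition A.1

Let $\chi_T$ be continuous with values in $[0,1]$, equal to $1$ on $[1/T,T]$ and to $0$ outside $[1/(2T),2T]$. We also write $\chi_T$ for $\chi_T\circ t$.

*Step 1: truncation of $h$.* For $u\le1$, let $B_u=Q^{1/2}G[f\mathbf 1_{\{t\le u\}}]Q^{1/2}\preceq I$, and split it by Lemma A.4. The part coming from $G'$ has trace at most $\operatorname{rank}G'$. In an eigenbasis of $Q$, the trace of the part coming from $G''$ is seen to be at most the number of eigenvalues of $Q$ above $1/u$, plus $u^{-1}\operatorname{tr}G''$. By Lemma A.3, $\|B_u\|_r^r\le\|B_u\|_1\le Cu^\vartheta$.

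Let $h'$ be the positive or negative part of $h\mathbf 1_{\{u/2<t\le u\}}$, and let $1<r<2$. Then
$$\|Q^{1/2}G[h']Q^{1/2}\|_r\le\begin{cases}Cu^{\alpha-\beta+\vartheta/r},&u\le1,\\ Cu^{1-\beta}(1+\log u)^{d-1},&u>1.\end{cases}$$
The first case uses $h'\le Cu^{\alpha-\beta}f\mathbf 1_{\{t\le u\}}$. The second uses (2), (5), Lemma A.3 and Hölder's inequality.

Since $1<\beta<\alpha+1$, these bounds are summable over dyadic $u$ when $\vartheta$ and $r$ are close to $1$. Thus $\|W\|_r\le C$, which with Lemmas A.2, A.3 and A.5 proves (a). Moreover, replacing $h$ by $h\chi_T$ changes $W$ and $QG[h]Q$ by amounts whose $\|\cdot\|_1$ norms vanish as $T\to\infty$, uniformly in $n$. The integrals in (b) converge absolutely, so we may make this replacement. By (5) and Lemma A.6, $G[h\chi_T]$ is bounded in $\|\cdot\|_2$ and $\|G[h\chi_T]-H[\psi\chi_T]\|_2\to0$.

*Step 2: approximation of $Q$.* Let $Q_\epsilon=(\Gamma+\epsilon I)^{-1}$. On $\Omega$,
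$$0\preceq Q-Q_\epsilon\preceq\epsilon Q^2,\qquad0\preceq Q^2-\epsilon^{-1}(Q-Q_\epsilon)\preceq\epsilon Q^3.\tag{10}$$
Hence $\limsup_n\|Q-Q_\epsilon\|_k\le C_k\epsilon$.

Now fix $\epsilon$, and let $\bar Q=(H[\phi\chi_U]+\epsilon I)^{-1}$ with $U\ge2T$. Apply Lemma A.4 to the low-frequency part of $f(1-\chi_U)$, and (5) and Lemma A.6 to the other parts. This writes $\Gamma$ as a positive semi-definite matrix of rank at most $CnU^{-1/2}$, plus a positive semi-definite matrix $\Gamma'$ with
$$\lim_{U\to\infty}\limsup_n\|\Gamma'-H[\phi\chi_U]\|_1=0 .$$
On positive semi-definite matrices, the map $B\mapsto(B+\epsilon I)^{-1}$ is $\epsilon^{-2}$-Lipschitz for $\|\cdot\|_1$. A perturbation of rank $l$ changes its value by at most $l/(n\epsilon)$. Thus $\lim_U\limsup_n\|Q_\epsilon-\bar Q\|_k=0$ for $k=1$. This extends to all $k$, because both matrices have operator norm at most $1/\epsilon$.

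*Step 3: the limits.* Apply Lemma A.7 to $\phi\chi_U$ and $\psi\chi_T$, and let $n\to\infty$, then $U\to\infty$, then $\epsilon\to0$. Step 2, Hölder's inequality and dominated convergence give the first, third and fourth limits of (b). They also give $(Q_\epsilon)_{11}\to q_\epsilon$, where $q_\epsilon$ solves (8) with the full profile $\phi$. The right derivative of $q_\epsilon$ at $0$ is $-q/\int\phi w$, so (10) gives the second limit.

Finally, let $B=Q$ or $B=QG[h]Q$. By (a), $\|B\|_{r'}\le C$ for some $r'\in(1,2)$. By exchangeability and the inequality $(\operatorname{tr}B^2)^{1/2}\le(\operatorname{tr}|B|^{r'})^{1/r'}$,
$$\mathbf E|B_{12}|\le Cn^{-1}\mathbf E(\operatorname{tr}B^2)^{1/2}\le Cn^{1/r'-1}\to0.\qquad\square$$

## Appendix B. Proof of Propositions 3.1 and 3.2

All limits are in $\mathbf P$-probability.

*Normalization.* For $a=1,2$, let $\alpha_a=1+p_a$, and let $A_a$ be the product of the $d$ limits in Definition 2.1. Dividing $R_a$ by $A_anN^{-\alpha_a}$, and rescaling the estimators accordingly, does not change the criteria. We may thus assume that $R_a=k_{f_a}$ with $f_a=N^{\alpha_a}s_a/A_a$, where $s_a$ is the original spectral density. This symbol is comparable to $t^{-\alpha_a}$ and has the profile $t^{-\alpha_a}$.

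For $\phi=t^{-\alpha}$, the notation of Section 4 gives
$$q=1/\kappa,\qquad w=(1-\xi)^2,\qquad\phi w=\kappa\,\xi(1-\xi),\qquad\int\phi w=\kappa/\alpha.\tag{11}$$
Let $\kappa_a=S(1/\alpha_a)^{\alpha_a}$, and let $\xi$ correspond to $\alpha_2$. The substitution $v=\kappa_2t^{\alpha_2}$ leads to Beta integrals, and yields
$$m:=\alpha_2\int t^{-\alpha_1}(1-\xi)^2dt=S\Big(\frac1{\alpha_2}\Big)^{p_1}S\Big(1-\frac{p_1}{\alpha_2}\Big),\qquad\int t^{p_2-p_1}\xi\,dt=(1-b)\frac m{\kappa_2}.\tag{12}$$
In particular, $\eta=\kappa_1/m$.

*Prediction errors.* Let $\Delta_x=Y(x)-\hat y_x$ and $\Delta_x^*=Y(x)-\mathbb E_1(Y(x)\mid y)$. Add a test point $x$ to the design, and take $f=f_2$ and $h=f_1$. On $\Omega$, the virtual Leave-One-Out formulas give $c_x^2=1/Q_{xx}$ and $M_x=(QG[h]Q)_{xx}/Q_{xx}^2$. Proposition A.1, applied also with $f=h=f_1$, gives
$$c_x^2\to\kappa_2,\qquad M_x\to m,\qquad\operatorname{var}_1\Delta_x^*\to\kappa_1.\tag{13}$$
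Now add two test points $x,x'$, forming a block $E$, and let $\tilde y$ be the augmented data. On $\Omega$, $(\Delta_x,\Delta_{x'})^t=(Q_{EE})^{-1}(Q\tilde y)_E$. The off-diagonal limits in Proposition A.1 give
$$\operatorname{cov}_1(\Delta_x,\Delta_{x'})\to0,\qquad\operatorname{cov}_1(\Delta^*_x,\Delta^*_{x'})\to0.\tag{14}$$

The variable $D_x=\Delta_x-\Delta_x^*$ is linear in $y$, and the process $\Delta^*$ is independent of $y$. Hence
$$\frac{\mathcal T_x}{M_x}=1+Z_x,\qquad Z_x=\frac{D_x^2-\mathbb E_1D_x^2}{M_x},\qquad\mathbb E_1Z_xZ_{x'}=\frac{2\operatorname{cov}_1(D_x,D_{x'})^2}{M_xM_{x'}}\le2.\tag{15}$$
The covariance of $D$ is that of $\Delta$ minus that of $\Delta^*$. By (13), (14), exchangeability of the test points and bounded convergence,
$$\int\mathbb E_1Z_x^2\,d\mu\to2(1-\eta)^2,\qquad\iint(\mathbb E_1Z_xZ_{x'})^2\,d\mu\,d\mu\to0.\tag{16}$$
The diagonal contributes at most $4/n_t$ to the second integral.

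*Proof of Proposition 3.1.* Fix the points. We may assume that $\hat\sigma^2$ is square integrable, since otherwise its IRTR is infinite. Let $U$ be $\hat\sigma^2$ centered and scaled to unit variance, or $U=0$ if $\hat\sigma^2$ is constant. Projecting $Z_x$ on $U$ gives
$$IRTR^2\ge\int\operatorname{var}_1\Big(Z_x-\frac{c_x^2}{M_x}\hat\sigma^2\Big)d\mu\ge\int\mathbb E_1Z_x^2\,d\mu-\int(\mathbb E_1Z_xU)^2d\mu .$$
The last integral is at most the Hilbert–Schmidt norm of the operator $\int Z_x\otimes Z_x\,d\mu$. This norm does not depend on the estimator, and its square is the second quantity in (16). $\square$

*Proof of Proposition 3.2.* Return to the $n$ observation points, with $f=f_2$ and $h=f_1$. On $\Omega$, the vector $z=\Gamma^{-1/2}y$ has law $\mathcal N(0,W)$, and each estimator has the form $z^tBz/n$. For ML, $B=I$. For CV, $B=Q^{1/2}[\operatorname{diag}(\Gamma^{-1})]^{-1}Q^{1/2}$. Proposition A.1 and Hölder's inequality show that, for CV,
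$$\|B-\kappa_2Q\|_k\to0\quad\text{for every }k.\tag{17}$$
By Proposition A.1, (11) and (12), the mean $\mathbb E_1\hat\sigma^2=n^{-1}\operatorname{tr}BW$ tends to $m/\kappa_2$ for CV and to $(1-b)m/\kappa_2$ for ML. In both cases $B'=W^{1/2}BW^{1/2}$ is bounded in $\|\cdot\|_{r'}$ for some $r'\in(1,2)$. So, on $\Omega$,
$$\operatorname{var}_1\hat\sigma^2=2n^{-2}\operatorname{tr}B'^2\le2n^{-2}(\operatorname{tr}B'^{\,r'})^{2/r'}=O_{\mathbf P}(n^{2/r'-2})\to0 .$$

Let $\rho_x=c_x^2/M_x$, which tends to $\kappa_2/m$ by (13). Apply Lemma A.2 to $f_1$ and all $n+n_t$ points. With probability tending to one, the event $\Omega$ for $f_1$ then holds for all the designs augmented by one test point. In that case $\rho_x\le c_x^2/\operatorname{var}_1\Delta_x^*=c_x^2Q^{(1)}_{xx}$, where $Q^{(1)}$ is the matrix $Q$ for $f_1$. This bound has bounded moments of all orders by Proposition A.1(a). Uniform integrability gives $\int(\rho_x-\kappa_2/m)^2d\mu\to0$.

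Thus $\hat\sigma^2\rho_x$ tends to $1$ for CV and to $1-b$ for ML, in mean square over $x\sim\mu$ and $y$. Finally,
$$\frac{\mathcal T_x-\hat\sigma^2c_x^2}{M_x}=Z_x+1-\hat\sigma^2\rho_x ,$$
where $Z_x$ is centered. The result follows from (16). $\square$

## Appendix C. Proof of Propositions 4.2 and 4.3

Normalize $R_2=k_f$ as in Appendix B, and divide $R_1$ by the same constant. We apply Proposition A.1 with $\phi=t^{-\alpha}$ and $h=(g\circ t)f$. The matrix $W_g=\Gamma^{-1/2}G[h]\Gamma^{-1/2}$ is linear in $g$ and has operator norm at most $\|g\|_\infty$. Under the model error $g$, the vector $z=\Gamma^{-1/2}y$ has law $\mathcal N(0,I+n^{-1/2}W_g)$.

*Reduction to an estimation problem.* We have $M_x=c_x^2(1+\tau_x/\sqrt n)$ with $|\tau_x|\le\|g\|_\infty$. For the augmented design, $\tau_x=(QG[h]Q)_{xx}/Q_{xx}$ on $\Omega$. By (11), $\tau_x\to\tau(g)$ in probability.

Since $\operatorname{cov}_2(\Delta_x,D_x)=0$, the Cauchy–Schwarz inequality in the spectral domain gives
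$$\operatorname{var}_1D_x=\operatorname{cov}_1(\Delta_x,D_x)\le Cn^{-1/2}c_x(\operatorname{var}_1D_x)^{1/2}.$$
By (15), $\mathbb E_1Z_x^2\le C/n^2$. With $U_n=\sqrt n(\hat\sigma^2-1)$,
$$\sqrt n\,\frac{\mathcal T_x-\hat\sigma^2c_x^2}{M_x}=\sqrt nZ_x+\frac{\tau_x-U_n}{1+\tau_x/\sqrt n}.$$
Therefore, for any sequence of estimators,
$$\sqrt n\,IRTR=(1+o(1))\big(\mathbb E_1[(U_n-\tau(g))^2]\big)^{1/2}+o_{\mathbf P}(1).\tag{18}$$

*Proof of Proposition 4.2.* For the two matrices $B$ of Appendix B, $\operatorname{tr}B=n$ on $\Omega$. Hence, on $\Omega$,
$$\mathbb E_1U_n=n^{-1}\operatorname{tr}BW_g,\qquad\operatorname{var}_1U_n=(2+o(1))\,n^{-1}\operatorname{tr}B^2 .$$
By Proposition A.1, (11) and (17), these tend to $\lambda(g)$ and $2$ for ML. For CV they tend to $\tau(g)$ and $2\kappa^2q/\int\phi w=2\alpha$. We conclude by (18). $\square$

*Fisher information.* We claim that, in probability,
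$$\frac1n\operatorname{tr}W_g^2\to\mathcal I(g):=\int g^2\xi^2+\frac{\tau(g)^2}\alpha.\tag{19}$$
For small $s$, apply Proposition A.1 to the symbols $f+sh$ and $h$. Let $q_s$ be the constant $q$ for the profile $\phi_s=(1+sg)\phi$, and let $\xi_s=q_s\phi_s/(1+q_s\phi_s)$. Then
$$\frac1n\operatorname{tr}W_g(I+sW_g)^{-1}\to\int\frac{g\,\xi_s}{1+sg}.$$
The left side is $n^{-1}\operatorname{tr}W_g-sn^{-1}\operatorname{tr}W_g^2+O(s^2)$, uniformly in $n$. Since $\int\xi_s=1$, the derivative of $\xi_s$ at $0$ is $\xi(1-\xi)(g-\tau(g))$. The derivative of the right side at $0$ is thus $-\mathcal I(g)$, which proves (19).

*The limit experiment.* We follow the argument of Le Cam and Hájek (see van der Vaart, 1998). Let $\zeta_n(g)=(z^tW_gz-\operatorname{tr}W_g)/(2\sqrt n)$. Under the model error $0$, a Taylor expansion shows that the log-likelihood ratio of $g$ against $0$ is
$$\zeta_n(g)-\mathcal I(g)/4+o_P(1).$$
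By Lyapunov's theorem given the points, and by linearity in $g$, the finite-dimensional laws of $\zeta_n$ converge. The limit $\zeta$ is a centered Gaussian process, linear in $g$, with $\operatorname{var}\zeta(g)=\mathcal I(g)/2$.

Suppose that $r(0)<\infty$. By (18), $U_n$ is tight under the model error $0$. Fix a countable subset of $\mathcal G$. Along a subsequence, $(U_n,\zeta_n)$ converges in law on this subset to a pair $(U,\zeta)$. For $g$ in its linear span and $K>0$, (18) bounds the limit superior of the mean of $\min(K,(U_n-\tau(g))^2)$ under $g$ by $r(g)$. Write this mean with the likelihood ratio, apply Fatou's lemma and let $K\to\infty$. We obtain
$$E\Big[(U-\tau(g))^2e^{\zeta(g)-\mathcal I(g)/4}\Big]\le r(g).\tag{20}$$

We also use the following classical fact. Let $V\sim\mathcal N(0,v)$ be defined on the same space as $U$. Then
$$E\big[(U-u)^2e^{uV-u^2v/2}\big]\le 1/v\ \text{ for all }u\in\mathbb R\quad\Longrightarrow\quad U=V/v\ \text{ a.s.}\tag{21}$$
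Indeed, in the tilted family, $V/v$ is sufficient and has law $\mathcal N(u,1/v)$. It is admissible for $u$ under quadratic loss (Blyth, 1951). If $U$ differed from it, their average would have a strictly smaller risk, as would its conditional mean given $V$.

*Proof of Proposition 4.3, part 1.* Let $\varphi\ge0$ be continuous, nonzero and supported in $[1,2]$. Let $g_k(t)=a_k\varphi(t/k)$, with $a_k$ chosen so that $\tau(g_k)=1$. Since $\xi\asymp k^{-\alpha}$ on $[k,2k]$, we have $a_k\asymp k^{\alpha-1}$ and $\int g_k^2\xi^2\asymp1/k$.

Fix $g\in\mathcal G$, and use the countable set formed by $g$ and the $g_k$. By (19), the sequence $\zeta(g_k)$ is Cauchy in $L^2$. Its limit $V$ is jointly Gaussian with $\zeta(g)$ and has variance $v=1/(2\alpha)$. Apply (20) to $ug_k$ and let $k\to\infty$. Since $r\le2\alpha$, Fatou's lemma gives the hypothesis of (21). Thus $U=2\alpha V$.

Tilting by $\zeta(g)$ does not change the variance $2\alpha$ of this Gaussian variable. So (20) gives $r(g)\ge2\alpha$. $\square$

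*Proof of Proposition 4.3, part 2.* Fix $g\in\mathcal G$, and use the set formed by $g$ and the constant function $1$. We have $\tau(1)=\mathcal I(1)=1$. By (20) for constant functions and (21) with $V=\zeta(1)$, we get $U=2\zeta(1)$. Polarizing (19) gives
$$2\operatorname{cov}(\zeta(1),\zeta(g))=\int g\,\xi^2+\frac{\tau(g)}\alpha=\lambda(g).$$
After tilting by $\zeta(g)$, the variable $U$ therefore has mean $\lambda(g)$ and variance $2$. By (20), $r(g)\ge2+(\tau(g)-\lambda(g))^2$. $\square$

## References

Bachoc, F., 2013. Cross Validation and Maximum Likelihood estimations of hyper-parameters of Gaussian processes with model misspecification. *Comput. Statist. Data Anal.* 66, 55–69.

Bachoc, F., 2018. Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. *Bernoulli* 24. arXiv:1412.1926.

Bachoc, F., Lagnoux, A., Nguyen, T.M.N., 2017. Cross-validation estimation of covariance parameters under fixed-domain asymptotics. *J. Multivariate Anal.* 160, 42–67.

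Blyth, C.R., 1951. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

Canatar, A., Bordelon, B., Pehlevan, C., 2021. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Commun.* 12.

Castruccio, S., 2026. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Dũng, D., Temlyakov, V., Ullrich, T., 2018. *Hyperbolic Cross Approximation*. Birkhäuser.

Karvonen, T., Bachoc, F., 2025. Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810.

Krieg, D., 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.

Misiakiewicz, T., Saeed, B., 2024. A non-asymptotic theory of Kernel Ridge Regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

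Naslidnyk, M., Kanagawa, M., Karvonen, T., Mahsereci, M., 2023. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Pronzato, L., Rendas, M.-J., 2025. Weighted leave-one-out cross validation. arXiv:2505.19737.

Rivera, R., 2026. Robust prediction variance estimation for Gaussian process regression under covariance smoothness misspecification. arXiv:2606.04322.

Ryan, Ø., Debbah, M., 2009. Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inform. Theory* 55.

Silverstein, J.W., Bai, Z.D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

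Sollich, P., 2002. Gaussian process regression with mismatched models. *Advances in Neural Information Processing Systems* 14.

Stein, M.L., 1990. A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. *Ann. Statist.* 18.

van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press.

Wasilkowski, G.W., Woźniakowski, H., 2007. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* 76.
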